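# When Does Belief Diversity Help Cooperation?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Prisoner's Dilemma of Lukyanov and Li (2025), a player pays a moral cost for defecting against an honest partner. For uniform distributions, and with an approximation for large moral costs, they find that belief diversity lowers cooperation below a critical level of trust and raises it above that level. We determine how far this conclusion extends in symmetric equilibrium.

With independent beliefs, we sign the effect of diversity for all payoffs and all continuous distributions with full support. A single reversal occurs for every moral cost if and only if the largest loss from being exploited is at most the gain from defection. Under that bound, we allow beliefs to be linked by a regular copula density and prove a dichotomy. If the copula satisfies an explicit tail condition, every monotone equilibrium has exactly one reversal, whatever the marginals. Otherwise, suitable marginals produce arbitrarily many. Every positively correlated Gaussian copula is of the second kind.

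Under the same bound, and for positive semidefinite copulas, diversity changes the ex ante probability of cooperation by at most 1/4, which is sharp. In the original uniform example, we also prove the comparative statics and the ex ante cutoff previously observed in graphs.

## 1 Introduction

People from the same community usually know how trusting their neighbors are. Strangers do not. This matters even to a self-interested person, because a trusting partner is more likely to cooperate and is therefore a more tempting target. Does knowing how much the other side trusts make cooperation more or less likely?

Lukyanov and Li (2025) study this question in a Prisoner's Dilemma with honest and strategic players. They compare *common beliefs* about the partner's honesty with *diverse beliefs*, which are private and independent. Their main result (Proposition 4.2) is that diversity hampers cooperation at low trust and helps at higher trust, with one reversal in between. The argument assumes uniform losses and beliefs, and a gain from defection at least as large as any loss. It also replaces the equilibrium by an approximation designed for large moral costs. We remove these restrictions, allow dependent beliefs, and identify when the conclusion fails.

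We begin with independent beliefs. Theorem 4.1 compares any symmetric equilibrium with the least cooperative common-belief equilibrium, for all payoffs and all continuous distributions with full support. If no loss exceeds the gain from defection, there is exactly one reversal. If some losses do and the moral cost is small, diversity hampers cooperation, then helps, and then hampers again, under any equilibrium selection (Corollary 4.2).

The intuition is that diversity replaces a partner who resembles the player with an average partner. A pessimist then expects more cooperation than before, and an optimist expects less. As long as decisions are strategic substitutes, the pessimist defects more often and the optimist less often.

This reasoning relies on all players forming the same forecast, which they do not when beliefs are correlated. Our central result, Theorem 4.4, treats this case, keeping the bound on losses. It gives a necessary and sufficient condition on the copula for the single reversal to hold in all monotone equilibria and for all marginals. When the condition fails, the number of reversals is unbounded. Negatively dependent copula densities satisfy the condition, while among positively dependent ones only the independent density does (Corollary 4.5).

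We then average over beliefs. Under the bound on losses and for positive semidefinite copulas, Theorem 4.7 gives sharp limits on the ex ante effect of diversity. For the uniform example, Propositions 4.6 and 4.8 prove, without approximation, the patterns that Lukyanov and Li report from their Figures 3 and 4.

### 1.1 Literature review

The game, the cutoff description of strategies and the ex post and ex ante comparisons are due to Lukyanov and Li (2025). Their honest type follows Frank (1987). Li and Lukyanov (2025) place related types in an overlapping-generations model with a known honest share. Hashidate (2026) studies beliefs about an opponent's altruism and their robustness.

The closest work on dependence is that of Basak, Deb and Kuvalekar (2024, 2026). They show that more similar information can help or hinder collective action. They also show that it expands the set of symmetric pure equilibria in coordination games and shrinks it in congestion games. Our object is different: we count the sign changes, across types, of the difference between two equilibria. As in their characterization, we prove necessity by constructing a game with a prescribed equilibrium.

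Several of our tools are known. The sufficiency part of Theorem 4.4 uses the signed-ratio idea of Quah and Strulovici (2012). Uniqueness follows from a monotonicity argument of the kind in Ui (2016), and one step of Proposition 4.8 is the cut criterion of Karlin and Novikoff (1963). Section 5.2 uses the truth-or-noise structure of Lewis and Sappington (1994) and yields a rotation in the spirit of Johnson and Myatt (2006).

Section 2 sets out the game and Section 3 describes its equilibria. Section 4 contains the comparisons, Section 5 discusses extensions, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

Two players choose between cooperation ($C$) and defection ($D$). An honest player always chooses $C$. A strategic player with private loss $\ell$ receives the following payoffs.

| | Strategic partner, $D$ | Strategic partner, $C$ | Honest partner |
|---|---|---|---|
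| $D$ | $0$ | $b$ | $b-m$ |
| $C$ | $-\ell$ | $1$ | $1$ |

He assigns probability $\pi$ to his partner being honest. Losses have distribution $F$ on $[0,\bar\ell]$ and are independent of each other and of beliefs. Beliefs have marginal distribution $G$ on $[0,1]$.

**Assumption 2.1.** The payoffs satisfy $m>b-1>0$. The distributions are *admissible*: $F$ and $G$ are continuous and increase strictly from $0$ to $1$ on $[0,\bar\ell]$ and $[0,1]$, respectively.

No density or hazard rate condition is imposed. We consider $\pi\in(0,1)$ and write
$$
a=b-1,\qquad k=m-a,\qquad x=\frac{k\pi}{1-\pi},\qquad \bar\pi=\frac am,\qquad Q=F^{-1}.
$$
Thus $a$ is the gain from defection, and $x<a$ exactly when $\pi<\bar\pi$.

Under *common beliefs*, both players hold the same, commonly known $\pi$. To describe diverse beliefs, call $u=G(\pi)$ the player's *rank*, and put $\bar u=G(\bar\pi)$. We view functions of $\pi$ as functions of $u$ when convenient.

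**Definition 2.2.** A *belief structure* is a pair $(\rho,\kappa)$. With probability $\rho\in[0,1)$, a strategic partner has the player's own rank $u$. Otherwise his rank has density $\kappa(u,\cdot)$. The player does not observe which case occurs. The function $\kappa$ is positive and symmetric on $(0,1)^2$. It is *regular*, meaning that $u\mapsto\kappa(u,\cdot)$ is locally Lipschitz from $(0,1)$ into $L^1$.

*Independent beliefs*, the case studied by Lukyanov and Li, correspond to $\rho=0$ and $\kappa\equiv1$. In general, define
$$
\Gamma f(u)=\int_0^1\kappa(u,v)f(v)\,dv,\qquad L(u,s)=\int_0^s\kappa(u,v)\,dv,\qquad H(u,s)=1-L(u,s).
$$
We call $\kappa$ *positively dependent* if $L(\cdot,s)$ is nonincreasing for every $s$, and *negatively dependent* if it is nondecreasing for every $s$. We call $\kappa$ *positive semidefinite* if $\int h\,\Gamma h\ge0$ for all bounded measurable $h$. This last property holds whenever the two ranks are i.i.d. given a common variable.

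Gaussian copula densities with correlation in $(-1,1)$ are regular. They are positively dependent and positive semidefinite when the correlation is positive, and negatively dependent when it is negative.

Throughout, *equilibrium* means symmetric Bayesian Nash equilibrium, with ties resolved in favor of $C$. We describe it by the probability $q(\pi)$ that a strategic player with belief $\pi$ cooperates. It is *monotone* if $q$ is nondecreasing. Its ex ante cooperation rate is $p=\int q\,dG$.

## 3 Equilibrium Characterization

### 3.1 Preliminary Observations

A player needs only one forecast: the probability $r$ that a strategic partner cooperates.

**Lemma 3.1.** *A strategic player cooperates if and only if $x\ge ar+(1-r)\ell$. For $r<1$, this happens with probability*
$$
B(x,r)=F\big(\hat\ell(x,r)\big),\qquad \hat\ell(x,r)=a-\frac{a-x}{1-r},\tag{3.1}
$$
*and $B(x,1)=\mathbf 1\{x\ge a\}$. If $x<a$, then $B(x,\cdot)$ is continuous and nonincreasing, and it is strictly decreasing wherever its value lies in $(0,1)$. If $x\ge a\ge\bar\ell$, then $B(x,r)=1$.*

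*Proof.* See Appendix A.1.

### 3.2 Common beliefs

Here $r=q$, so an equilibrium solves $q=B(x,q)$. Define
$$
\Phi(q)=aq+(1-q)Q(q)=a-(1-q)\big(a-Q(q)\big).
$$

**Proposition 3.2.** *The common-belief equilibria are the solutions $q\in(0,1)$ of $\Phi(q)=x$, together with $q=1$ when $x\ge a$. There is a smallest one, denoted $q_c(\pi)$. On $(0,\bar\pi)$ it is the only equilibrium, and it increases continuously and strictly from $0$ to $F(a)$. If $\bar\ell\le a$, then $q_c=1$ on $[\bar\pi,1)$.*

*Proof.* See Appendix A.1.

### 3.3 Diverse beliefs

Under a belief structure $(\rho,\kappa)$, the equilibrium condition is
$$
q(u)=B\big(x(u),r(u)\big),\qquad r=\rho q+(1-\rho)\Gamma q.\tag{3.2}
$$
With independent beliefs the forecast is the constant $p$, and we write $q_d=B(x,p)$.

**Proposition 3.3.**

1. *With independent beliefs, an equilibrium exists, and every equilibrium has $0<p<1$.*
2. *Let $\bar\ell\le a$. Every belief structure has an equilibrium, and every equilibrium has $0<p<1$ and $0<\Gamma q<1$. The equilibrium is unique if $\kappa$ is positive semidefinite. A monotone equilibrium exists if $\kappa$ is negatively dependent.*

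*Proof.* See Appendix A.2.

In particular, when $\bar\ell\le a$ and $\kappa\equiv1$, the equilibrium is unique and monotone. We will not need uniqueness when $\bar\ell>a$.

## 4 Comparing the Probabilities of Cooperation

### 4.1 The ex post comparison

We first hold the player's own belief fixed. For independent beliefs, the comparison is governed by $\bar\pi$ and one further threshold.

**Theorem 4.1.** *Take any equilibrium with independent beliefs, and define*
$$
x^\dagger=\max_{0\le q\le p}\Phi(q),\qquad \pi^\dagger=\frac{x^\dagger}{k+x^\dagger}.
$$

1. *If $\pi<\min\{\pi^\dagger,\bar\pi\}$, then $q_d(\pi)<q_c(\pi)$.*
2. *If $\pi$ lies strictly between $\pi^\dagger$ and $\bar\pi$, in either order, then $q_d(\pi)>q_c(\pi)$.*
3. *If $\pi>\max\{\pi^\dagger,\bar\pi\}$, then $q_d(\pi)\le q_c(\pi)$, with strict inequality unless $q_d(\pi)=1$.*

*Proof.* See Appendix A.3.

**Corollary 4.2.** *Fix $b$, $F$ and $G$, and let beliefs be independent.*

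1. *Suppose $\bar\ell\le b-1$. For every $m>b-1$, the threshold $\pi^\dagger<\bar\pi$ is the unique solution of $q_c(\pi^\dagger)=p$. Diversity strictly lowers cooperation on $(0,\pi^\dagger)$ and strictly raises it on $(\pi^\dagger,\bar\pi)$. On $[\bar\pi,1)$, cooperation is certain in both regimes.*
2. *Suppose $\bar\ell>b-1$. For all $m$ sufficiently close to $b-1$, the effect of diversity is strictly negative, strictly positive and strictly negative on three successive intervals of beliefs. This holds for any choice of equilibria in the two regimes.*

*Proof.* See Appendix A.3.

Part 1 contains the result of Lukyanov and Li, now without approximation and for arbitrary distributions. It also interprets their threshold as the belief at which a player cooperates exactly as often as the diverse population does on average. Part 2 shows that the bound on losses cannot be relaxed.

For the rest of the paper we assume $\bar\ell\le a$ and turn to dependent beliefs.

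**Lemma 4.3.** *Let $\bar\ell\le a$. In any equilibrium of any belief structure, at each $\pi<\bar\pi$, the four numbers*
$$
q-q_c,\qquad q_c-r,\qquad q-\Gamma q,\qquad q_c-\Gamma q
$$
*have the same sign. In particular, $q_c$ lies between $q$ and $r$.*

*Proof.* See Appendix A.4.

Diversity therefore helps exactly those players who cooperate more often than they expect their partner to. Whether these are the most trusting players depends on the following *tail condition*:
$$
\text{for all }0<s<t<1,\qquad u\mapsto\frac{L(u,s)}{H(u,t)}\ \text{ is nondecreasing on }[s,t].\tag{T}
$$
In words, suppose the partner's rank is known to lie outside an interval that contains the player's own. Moving the player up within that interval must not make it more likely that the partner lies above it.

**Theorem 4.4.** *Fix $b$, $m$ and a belief structure $(\rho,\kappa)$.*

1. *Suppose (T) holds. For all admissible $F$ and $G$ with $\bar\ell\le a$, and every monotone equilibrium $q$, there is a unique $\pi^\dagger\in(0,\bar\pi)$ such that $q<q_c$ on $(0,\pi^\dagger)$ and $q>q_c$ on $(\pi^\dagger,\bar\pi)$.*
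2. *Suppose (T) fails. For every $N$, there are admissible $F$ and $G$ with $\bar\ell\le a$, and a monotone equilibrium $q$, such that $q-q_c$ changes sign at least $N$ times. If $\kappa$ is positively dependent, any admissible $F$ with $\bar\ell\le a$ may be prescribed in advance.*

*Proof.* See Appendix A.5.

The largest possible number of reversals is thus either one or unbounded, and the weight $\rho$ plays no role in deciding which.

**Corollary 4.5.** *Every negatively dependent $\kappa$ satisfies (T). A positively dependent $\kappa$ satisfies (T) if and only if $\kappa=1$ almost everywhere. In particular, fix a Gaussian copula with any correlation in $(0,1)$, and let losses be uniform with $\bar\ell\le a$. For every $N$, some admissible $G$ produces at least $N$ reversals in the unique equilibrium.*

*Proof.* See Appendix A.6.

Under positive dependence, a more trusting player both cooperates more and expects more cooperation. Where beliefs are widely dispersed, his own behavior rises quickly with his rank. Where they are tightly bunched, his forecast can rise faster. Alternating such regions makes the two overtake each other repeatedly.

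We now return to the example of Lukyanov and Li. By the *uniform case* we mean that $F$ and $G$ are uniform on $[0,1]$, beliefs are independent, and $b\ge2$.

**Proposition 4.6.** *In the uniform case, $p$ is the unique solution in $(0,1)$ of*
$$
p=\int_0^1\frac{k\,d\ell}{k+ap+(1-p)\ell},\tag{4.1}
$$
*and*
$$
\pi^\dagger=\frac{p(b-p)}{k+p(b-p)}.
$$
*The threshold $\pi^\dagger$ is strictly increasing in $b$ and strictly decreasing in $m$.*

*Proof.* See Appendix A.7.

### 4.2 The ex ante comparison

Let $p_c=\int q_c\,dG$. The ex post effects have opposite signs, so their average could go either way. Its size, however, obeys a bound that is free of payoffs and distributions.

**Theorem 4.7.** *Let $\bar\ell\le a$. In any equilibrium of any belief structure, two strategic players both cooperate with probability at most $p_c$, and both defect with probability at most $1-p_c$. If $\kappa$ is positive semidefinite, then*
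$$
p^2\le p_c\le1-(1-p)^2,\qquad\text{and hence}\qquad |p-p_c|\le p(1-p)\le\tfrac14.
$$
*These bounds are sharp already for independent beliefs. For all $b$, $m$ and $p_0\in(0,1)$, admissible distributions with $\bar\ell\le a$ bring $(p,p_c)$ arbitrarily close to each of $(p_0,p_0^2)$ and $(p_0,1-(1-p_0)^2)$.*

*Proof.* See Appendix A.8.

In the uniform case we can also determine the sign.

**Proposition 4.8.** *In the uniform case, for each $b\ge2$ there is a unique $\bar m(b)\in(b-1,\infty)$ such that $p>p_c$ for $b-1<m<\bar m(b)$ and $p<p_c$ for $m>\bar m(b)$.*

*Proof.* See Appendix A.9.

Lukyanov and Li conjectured from a plot of approximate formulas that the moral costs favoring diversity form an interval. Proposition 4.8 proves this for the exact equilibrium and shows that the interval starts at $b-1$. The proof shows that, whenever the two regimes give the same cooperation rate, that rate responds more strongly to $m$ under common beliefs.

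## 5 Discussion: Extensions and Open Questions

### 5.1 Weak dependence

Although a small positive correlation permits many reversals, it restricts where they can occur. Let $\delta(u)=\frac12\int_0^1|\kappa(u,v)-1|\,dv$.

**Proposition 5.1.** *Let $\bar\ell\le a$, and take any equilibrium, monotone or not, of any belief structure. At ranks $u<\bar u$, we have $q<q_c$ if $q_c<p-\delta(u)$, and $q>q_c$ if $q_c>p+\delta(u)$.*

*Proof.* See Appendix A.4.

### 5.2 Degrees of diversity

When $\kappa\equiv1$, the number $1-\rho$ measures the degree of diversity. Any increase in it rotates the cooperation curve.

**Proposition 5.2.** *Let $\bar\ell\le a$, $\kappa\equiv1$ and $0\le\rho<\rho'<1$. Denote the corresponding equilibria by $q,q'$ and their ex ante rates by $p,p'$. Then*
$$
q^\dagger=\frac{(1-\rho)p-(1-\rho')p'}{\rho'-\rho}
$$
*lies in $(0,1)$. We have $q\le q'$ wherever $q'\le q^\dagger$, and $q\ge q'$ wherever $q'\ge q^\dagger$. The inequalities are strict unless $q'\in\{0,q^\dagger,1\}$.*

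*Proof.* See Appendix A.10.

### 5.3 Open questions

We have not treated asymmetric equilibria, or dependent beliefs when $\bar\ell>a$. We have shown that monotone equilibria exist under negative dependence, but not under (T) alone. Finally, the distributions $G$ in Theorem 4.4(2) are built for the purpose. Particular parametric families may retain a single reversal under positive dependence.

## 6 Conclusion

The finding that diversity hurts pessimists' cooperation and helps optimists' does not depend on uniform distributions or large moral costs. It does depend on the size of losses and on how beliefs are linked. With independent beliefs, it holds for all moral costs exactly when $\bar\ell\le b-1$. Given that bound, it holds for all marginals and monotone equilibria exactly when the copula satisfies (T). An experiment on the single reversal should therefore control the dependence between the two players' beliefs.

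## Appendix A: Proofs

### A.1 Proofs of Lemma 3.1 and Proposition 3.2

Cooperation yields $\pi+(1-\pi)[r-(1-r)\ell]$, and defection yields $\pi(b-m)+(1-\pi)rb$. The difference is $(1-\pi)[x-ar-(1-r)\ell]$, which gives the cutoff rule. For $x<a$, the cutoff $\hat\ell(x,r)$ decreases strictly in $r$ and tends to $-\infty$ as $r\to1$. For $x\ge a\ge\bar\ell$, we have $ar+(1-r)\ell\le x$. This proves the lemma.

Since $B(x,0)=F(x)>0$, the value $q=0$ is not an equilibrium. The value $q=1$ is one exactly when $x\ge a$. For $q\in(0,1)$, the equation $q=B(x,q)$ says $Q(q)=\hat\ell(x,q)$, that is, $\Phi(q)=x$.

On $[0,F(a))$, both $1-q$ and $a-Q(q)$ are positive and strictly decreasing. Hence $\Phi$ rises continuously and strictly from $0$ to $a$ on $[0,F(a)]$. On $[F(a),1]$ we have $\Phi\ge a$. The equilibrium set is therefore nonempty and compact, and the remaining claims follow. ∎

### A.2 Proof of Proposition 3.3

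*Part 1.* By dominated convergence, $p\mapsto\int B(x,p)\,dG$ is continuous on $[0,1]$. It is positive at $0$ and equals $1-G(\bar\pi)<1$ at $1$. It therefore has a fixed point, and all its fixed points are interior.

*Part 2.* By Lemma 3.1, for $y\in[0,1]$ the equation $z=B(x,\rho z+(1-\rho)y)$ has a unique solution $Z(x,y)$. This solution is nondecreasing in $x$, and continuous and nonincreasing in $y$. Condition (3.2) is equivalent to $q=Z(x,\Gamma q)$.

Let $Y$ be the set of functions $y:(0,1)\to[0,1]$ with
$$
|y(u)-y(u')|\le\|\kappa(u,\cdot)-\kappa(u',\cdot)\|_1\quad\text{for all }u,u'.
$$
It is convex, and compact under locally uniform convergence by the Arzelà–Ascoli theorem. The map $y\mapsto\Gamma Z(x,y)$ sends $Y$ into itself. It is continuous by dominated convergence and equicontinuity. The Schauder–Tychonoff theorem gives a fixed point $y$, and $q=Z(x,y)$ is an equilibrium.

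Under negative dependence, $\Gamma$ sends nondecreasing functions to nonincreasing ones. We can then restrict the argument to nonincreasing $y$, which yields a monotone equilibrium.

Every equilibrium equals $1$ on $[\bar u,1)$. It cannot equal $1$ almost everywhere, since then $r=1$ almost everywhere, while $B(x,1)=0$ below $\bar u$. Thus $0<p<1$, and $0<\Gamma q<1$ because $\kappa>0$.

Finally, let $h$ be the difference of two equilibria. Since $Z$ is nonincreasing in $y$, we have $h\,\Gamma h\le0$ pointwise, and $h=0$ wherever $\Gamma h=0$. If $\kappa$ is positive semidefinite, then $h\,\Gamma h=0$ almost everywhere, so $h=0$ almost everywhere. Hence $\Gamma h\equiv0$ and $h\equiv0$. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

Whenever $q_c<1$, equation (3.1) gives
$$
\hat\ell(x,p)-Q(q_c)=\frac{(a-x)(q_c-p)}{(1-p)(1-q_c)}.
$$
Since $Q(q_c)$ lies in $(0,\bar\ell)$, it follows that
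$$
\operatorname{sign}(q_d-q_c)=\operatorname{sign}\big[(\bar\pi-\pi)(q_c-p)\big].\tag{A.1}
$$
If $x<x^\dagger$, the intermediate value theorem gives a solution of $\Phi(q)=x$ in $(0,p)$, so $q_c<p$. If $x>x^\dagger$, there is no solution in $(0,p]$, so $q_c>p$.

In parts 1 and 2 of the theorem, either $x<a$ or $q_c<p$. Thus $q_c<1$, and (A.1) gives the stated signs. Part 3 follows from (A.1) if $q_c<1$, and is immediate if $q_c=1$.

For the corollary, note that $p<F(a)$ implies $x^\dagger=\Phi(p)<a$. If $\bar\ell\le a$, then $F(a)=1>p$. Part 1 now follows from the theorem, Lemma 3.1 and Proposition 3.2.

Suppose $\bar\ell>a$. If an equilibrium has $p\ge F(a)$, every cooperator has $x\ge aF(a)$, so
$$
F(a)\le p\le1-G\left(\frac{aF(a)}{k+aF(a)}\right).
$$
This is impossible for small $k$. Every equilibrium then has $p<F(a)$, and hence $\pi^\dagger<\bar\pi$.

Below $\bar\pi$, the common-belief equilibrium is unique, and the theorem gives the first two signs. For $a<x<a+(1-p)(\bar\ell-a)$ we have $q_d<1$, so $q_d<q_c$ by part 3. Since $q_c$ is the smallest equilibrium, the third sign holds for every selection. ∎

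### A.4 Proofs of Lemma 4.3 and Proposition 5.1

For $\pi<\bar\pi$, we have $q=B(x,r)$ and $q_c=B(x,q_c)\in(0,1)$. By Lemma 3.1, $q-q_c$ has the sign of $q_c-r$. Their sum, $q-r=(1-\rho)(q-\Gamma q)$, has the same sign. So does $q_c-\Gamma q=(q_c-r)+\rho(q-\Gamma q)$. This proves the lemma.

Since $0\le q\le1$, we have $|\Gamma q(u)-p|\le\delta(u)$. The proposition follows from the sign of $q_c-\Gamma q$. ∎

### A.5 Proof of Theorem 4.4

**Part 1.** Fix $u<u'<\bar u$. For all $0<s\le u$ and $u'\le t<1$, condition (T) gives
$$
\frac{L(u,s)}{L(u',s)}\le\frac{H(u,t)}{H(u',t)}.
$$
Choose $\theta\in(0,\infty)$ between the supremum of the left side and the infimum of the right side.

Let $U\subseteq(0,1)$ be an upper interval with left endpoint $\tau$, and put $\Delta_U=\mathbf 1_U-\Gamma\mathbf 1_U$. There are three cases.

- If $u\in U$, then $\Delta_U(u)=L(u,\tau)\le\theta L(u',\tau)=\theta\Delta_U(u')$.
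- If $u'\notin U$, then $\Delta_U(u)=-H(u,\tau)\le-\theta H(u',\tau)=\theta\Delta_U(u')$.
- If $u\notin U$ and $u'\in U$, then $\Delta_U(u)<0<\Delta_U(u')$.

Let $q$ be a monotone equilibrium and put $\Delta=q-\Gamma q$. Integrating over the upper intervals $U=\{q>y\}$, for $y\in(0,1)$, yields
$$
\Delta(u)\le\theta\Delta(u'),\quad\text{with strict inequality if }q(u)<q(u').
$$

Suppose $\Delta(u)\ge0$. Then $\Delta(u')\ge0$. If $\Delta(u')=0$, we must have $\Delta(u)=0$ and $q(u)=q(u')$. Lemma 4.3 then gives $q_c(u)=q_c(u')$, contrary to Proposition 3.2. Therefore $\Delta(u)\ge0$ implies $\Delta(u')>0$.

It remains to check that both signs occur below $\bar u$. Symmetry of $\kappa$ gives $\int\Delta=0$, while $\Delta=1-\Gamma q>0$ on $[\bar u,1)$. So $\Delta$ is negative somewhere below $\bar u$. As $u\uparrow\bar u$, the difference $q_c-\Gamma q$ tends to $1-\Gamma q(\bar u)>0$. By Lemma 4.3, $\Delta$ is positive just below $\bar u$.

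Thus $\Delta$ changes sign exactly once on $(0,\bar u)$, from negative to positive. By Lemma 4.3, so does $q-q_c$.

**Part 2.** We first show that a large class of curves arise as equilibria, and then find an oscillating curve in that class.

*Step 1: realizing a given curve.* Let $0<u_0<u_1<1$. Take a Lipschitz function $q$ that equals $0$ on $(0,u_0]$, increases strictly on $[u_0,u_1]$, and equals $1$ on $[u_1,1)$. Then $r=\rho q+(1-\rho)\Gamma q$ is locally Lipschitz with values in $(0,1)$.

Let $M$ be a Lipschitz constant of $\ln(1-r)$ on $[u_0,u_1]$. On that interval set
$$
w(u)=a\,\frac{u_1-u}{u_1-u_0}\,e^{-M(u-u_0)},
$$
and define $F$ by $F(a-w(u))=q(u)$. This $F$ is admissible with $\bar\ell=a$, and $(1-r)w$ is strictly decreasing.

If instead $\kappa$ is positively dependent and $F$ is prescribed, set $w=a-Q(q)$. Now $r$ is nondecreasing, so $(1-r)w$ is again strictly decreasing. In both cases $w(u_0)=a$ and $w(u_1)=a-\bar\ell$.

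Define
$$
x(u)=\begin{cases}
a\,\dfrac{u}{u_0}\,\min\limits_{[u,u_0]}r, & u\le u_0,\\[2mm]
a-(1-r(u))\,w(u), & u_0\le u\le u_1,\\[2mm]
a-(1-r(u))\,w(u_1)+\dfrac{u-u_1}{1-u}, & u\ge u_1.
\end{cases}
$$
This is a continuous, strictly increasing map of $(0,1)$ onto $(0,\infty)$. For the last branch, use that either $w(u_1)=0$ or $r$ is nondecreasing. The inverse of $u\mapsto x(u)/(k+x(u))$ is therefore an admissible $G$.

On the three intervals, the cutoff $\hat\ell(x,r)$ is respectively at most $0$, equal to $a-w$, and at least $\bar\ell$. Hence $q=B(x,r)$, and $q$ is a monotone equilibrium. Also $x(u_1)\le a$, so $u_1\le\bar u$.

*Step 2: an oscillating step function.* Choose $s<t$ for which (T) fails. The functions $L(\cdot,s)$ and $H(\cdot,t)$ are positive and Lipschitz on $[s,t]$. Hence there is $u^*\in(s,t)$ at which both are differentiable and their ratio has a negative derivative. Put
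$$
c_1=\frac{L(u^*,s)}{H(u^*,t)},\qquad f_0=\mathbf 1_{(s,1)}+c_1\mathbf 1_{(t,1)}.
$$
On $(s,t)$ we have $f_0-\Gamma f_0=L(\cdot,s)-c_1H(\cdot,t)$. This function vanishes at $u^*$, where its derivative is some $-\gamma<0$.

Define $c_2>0$ by $c_2L(u^*,s)-\gamma NH(u^*,u^*)=\gamma/2$. For small $h>0$, let
$$
f_h=f_0+hc_2\mathbf 1_{(s,1)}+\gamma h\sum_{i=1}^N\mathbf 1_{(u^*+ih,\,1)}.
$$
Take $j\in\{0,\dots,N\}$ and $\xi\in\{j+\frac14,\,j+\frac34\}$. Since $L$ and $H$ are jointly continuous, as $h\to0$,
$$
\begin{aligned}
(f_h-\Gamma f_h)(u^*+\xi h)&=h\big[-\gamma\xi+c_2L(u^*,s)+\gamma j-\gamma NH(u^*,u^*)\big]+o(h)\\
&=\gamma h\big(j+\tfrac12-\xi\big)+o(h).
\end{aligned}
$$
For small $h$, these $2N+2$ points lie in $(s,t)$, and the signs at them alternate strictly.

*Step 3: approximation.* Fix such an $h$ and rescale $f_h$ to have maximum $1$. Choose functions $q_n$ as in Step 1, with $u_0=s/2$ and $u_1=(1+t)/2$, that converge to the rescaled function at all its continuity points. By dominated convergence, for large $n$ the function $q_n-\Gamma q_n$ has the same alternating signs at the $2N+2$ points.

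Step 1 makes $q_n$ a monotone equilibrium, and these points lie below $\bar u$. Lemma 4.3 transfers the signs to $q_n-q_c$. ∎

### A.6 Proof of Corollary 4.5

Under negative dependence, $L(\cdot,s)$ and $1/H(\cdot,t)$ are both nondecreasing, so (T) holds.

Under positive dependence, both are positive and nonincreasing. Condition (T) then forces both to be constant on $[s,t]$. Varying the endpoints shows that, for each $s$, the function $L(\cdot,s)$ is constant on $[s,1)$ and on $(0,s]$. By symmetry of $\kappa$, its integral is $s$. Thus $L(u,s)=s$, and $\kappa=1$ almost everywhere. The converse is immediate.

The Gaussian statement follows from Theorem 4.4(2) and the uniqueness in Proposition 3.3. ∎

### A.7 Proof of Proposition 4.6

A player with loss $\ell$ cooperates with probability $k/[k+ap+(1-p)\ell]$. This gives (4.1). The formula for $\pi^\dagger$ follows from $\Phi(p)=p(b-p)$.

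Since $a\ge1$, the integrand in (4.1) decreases in $p$. It also increases in $k$ and decreases in $a$. Hence $p$ is unique, rises with $m$ for fixed $b$, and falls with $b$ for fixed $m$. Using (4.1) again,
$$
\frac{\pi^\dagger}{1-\pi^\dagger}=(b-p)\,\frac pk=(b-p)\int_0^1\frac{d\ell}{m-(1-p)(b-1-\ell)}.
$$
Both factors fall when $m$ rises, and both rise when $b$ rises. ∎

### A.8 Proof of Theorem 4.7

At every rank, $q_c$ lies between $q$ and $r$. Below $\bar u$ this is Lemma 4.3, and from $\bar u$ onward $q_c=q=1$. Consequently,
$$
q_c\ge qr,\qquad 1-q_c\ge(1-q)(1-r).
$$
The integrals of the right sides are the probabilities of mutual cooperation and mutual defection. This proves the first claim.

Let $h=q-p$. If $\kappa$ is positive semidefinite, then
$$
\int qr=p^2+\rho\int h^2+(1-\rho)\int h\,\Gamma h\ge p^2.
$$
Moreover, $\int(1-q)(1-r)=1-2p+\int qr\ge(1-p)^2$. The bounds follow.

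For sharpness, let beliefs be independent and let $F$ be uniform on $[0,\eta]$, where $0<\eta<a(1-p_0)$. Since $aq\le\Phi(q)\le aq+\eta$, we have $|q_c-x/a|\le\eta/a$ for $0\le x\le a$, with $q_c=0$ at $x=0$. Consider two distributions of $x$:

- mass $1-p_0$ at $0$ and mass $p_0$ at $ap_0+\eta$;
- mass $1-p_0$ at $ap_0$ and mass $p_0$ at $a$.

In both cases $\mathbb E B(x,p_0)=p_0$, so $p=p_0$. As $\eta\to0$, the rate $p_c$ tends to $p_0^2$ in the first case and to $p_0+(1-p_0)p_0$ in the second.

For fixed $\eta$, each distribution is a weak limit of distributions induced by admissible $G$. The functions $q_c$ and $B(\cdot,r)$, for $r<1$, are bounded and continuous in $x$. Hence $p_c$ converges along the approximation. So does $p$, because it is the zero of the strictly increasing function $r\mapsto r-\mathbb E B(x,r)$, and these functions converge pointwise on $[0,1)$. ∎

### A.9 Proof of Proposition 4.8

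Fix $a\ge1$, and write $p_d$ for the solution of (4.1). Under common beliefs, a player with loss $\ell$ cooperates when $x\ge\Phi(\ell)=b\ell-\ell^2$. Thus
$$
p_c=\int_0^1\phi(\ell)\,d\ell,\qquad \phi(\ell)=\frac{k}{k+b\ell-\ell^2}.
$$
Both $p_c$ and $p_d$ are smooth in $k$, the latter by the implicit function theorem.

*Step 1: the two limits.* As $k\to\infty$, we have $k(1-p_c)\to a/2+1/6$ and $k(1-p_d)\to a$. So $p_c>p_d$ for large $k$.

Now let $k\to0$. Since
$$
0\le\frac1{k+b\ell-\ell^2}-\frac1{k+b\ell}\le\frac1{ab},
$$
we have $p_c\sim(k/b)\ln(1/k)$. Equation (4.1) gives $ap_d^2\le k$ and
$$
p_d=\frac{k}{1-p_d}\ln\frac{k+ap_d+1-p_d}{k+ap_d}.
$$
Hence $p_d=O(k\ln(1/k))$. Substituting this back gives $p_d\sim k\ln(1/k)$, so $p_d>p_c$ for small $k$.

It now suffices to prove that $p_c'>p_d'$ at every $k$ where $p_c=p_d$. Fix such a $k$, call the common value $p$, and put $\varepsilon=1-p$.

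*Step 2: a lower bound under common beliefs.* Differentiation gives $kp_c'=p-\int\phi^2$. Choose $t>0$ so that $\tilde\phi(\ell)=t/(t+\ell)$ also has integral $p$. We have
$$
\frac1\phi-\frac1{\tilde\phi}=\ell\left(\frac{b-\ell}{k}-\frac1t\right).
$$
So $\phi-\tilde\phi$ is first negative and then positive, and it has integral zero. Since $\phi+\tilde\phi$ is decreasing, it follows that $\int\phi^2\le\int\tilde\phi^2=t/(1+t)$.

Define $\beta>0$ by $t/(1+t)=p/(1+\beta)$. Using $p=t\ln(1+1/t)$, we obtain
$$
\frac{kp_c'}p\ge\frac\beta{1+\beta},\qquad \beta-\ln(1+\beta)=\ln\frac1p-\varepsilon.\tag{A.2}
$$

*Step 3: an upper bound under diverse beliefs.* Put
$$
A(\ell)=k+ap+\varepsilon\ell,\quad A_0=A(0),\quad A_1=A(1),\quad z=\frac{A_0}{A_1},\quad \lambda=\frac{k}{pA_1},\quad \sigma=\frac{\lambda^2}z.
$$
Equation (4.1) becomes $\lambda=(1-z)/\ln(1/z)$, so $\lambda<1$. With $\chi=\frac12\ln(1/z)$, we get
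$$
\sigma=\Big(\frac{\sinh\chi}{\chi}\Big)^2\ge1+\frac{\chi^2}3.\tag{A.3}
$$
Also $\int k^2/A^2=k^2/(A_0A_1)=\sigma p^2$. Since $k/A<1$, this implies $\sigma p<1$.

Differentiating (4.1) yields
$$
kp_d'\,(1+J)=p-\sigma p^2,\qquad J=\int_0^1\frac{k(a-\ell)}{A(\ell)^2}\,d\ell>0.
$$
The identities $\varepsilon(a-\ell)=m-A(\ell)$ and $pm=A_0-k\varepsilon$ give
$$
\varepsilon J=\frac{km}{A_0A_1}-p=\lambda-p-\varepsilon\sigma p.
$$
In particular, $\lambda-p>\varepsilon p$. Since $0<1-\sigma p\le\varepsilon$,
$$
\frac{kp_d'}p=\frac{1-\sigma p}{1-\sigma p+(\lambda-p)/\varepsilon}\le\frac\omega{1+\omega},\qquad \omega=\frac{\varepsilon^2}{\lambda-p}.\tag{A.4}
$$
Finally, $a\ge1$ gives $z\ge(k+p)/A_1=p\lambda+p(1-z)/\varepsilon$. Equivalently,
$$
z\ge z_0:=p(1+\varepsilon\lambda).\tag{A.5}
$$
By (A.2) and (A.4), it remains to show that $\omega<\beta$.

*Step 4: two algebraic estimates.* Define
$$
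\nu=\frac{p(1-\lambda)}{\lambda(\lambda-p)},\qquad\text{so that}\qquad \omega=\frac\varepsilon\lambda+\varepsilon\nu.
$$
We claim that
$$
\nu\le\tfrac35\varepsilon,\qquad (1+\varepsilon\lambda)(1+\omega)\ge(1+\varepsilon)(1+\varepsilon+\varepsilon\nu).\tag{A.6}
$$

For the first inequality, expand:
$$
3\varepsilon\lambda(\lambda-p)-5p(1-\lambda)=3(\lambda^2-z_0)-p(1-\lambda)(2-3\lambda).
$$
By (A.5), $\lambda^2-z_0\ge z(\sigma-1)\ge p(\sigma-1)$. It is therefore enough to prove $3(\sigma-1)\ge(1-\lambda)(2-3\lambda)$.

We have $\chi=(1-z)/(2\lambda)$ and $z\le\lambda^2$. So (A.3) gives $3(\sigma-1)\ge(1-\lambda^2)^2/(4\lambda^2)$. Moreover,
$$
(1-\lambda^2)^2-4\lambda^2(1-\lambda)(2-3\lambda)=(1-\lambda)\big[1-\lambda+\lambda(2-9\lambda+11\lambda^2)\big]>0,
$$
because the quadratic has discriminant $81-88<0$. This proves the first inequality.

For the second, the difference between the two sides equals
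$$
\frac{\varepsilon(1-\lambda)}{\lambda}\,(1-\lambda-\varepsilon\lambda\nu)=\frac{\varepsilon(1-\lambda)^2}{\lambda}\left(1-\frac{\varepsilon p}{\lambda-p}\right).
$$
This is positive since $\lambda-p>\varepsilon p$.

*Step 5: conclusion.* The function $(1-z)/\ln(1/z)=\int_0^1z^\xi\,d\xi$ is increasing in $z$. Hence (A.5) implies
$$
\ln\frac1{z_0}\ge\frac{1-z_0}\lambda=\omega-\varepsilon\nu-\varepsilon p.
$$
Also $\ln(1/p)=\ln(1/z_0)+\ln(1+\varepsilon\lambda)$. Combining these with (A.2) and (A.6),
$$
\begin{aligned}
\big[\beta-\ln(1+\beta)\big]-\big[\omega-\ln(1+\omega)\big]
&\ge\ln\big[(1+\varepsilon\lambda)(1+\omega)\big]-\varepsilon(1+p+\nu)\\
&\ge\ln\big[(1+\varepsilon)(1+\varepsilon+\varepsilon\nu)\big]-\varepsilon(2-\varepsilon+\nu).
\end{aligned}
$$
The last expression decreases in $\nu$. Since $\nu\le3\varepsilon/5$, it is at least
$$
\psi(\varepsilon)=\ln P(\varepsilon)-2\varepsilon+\tfrac25\varepsilon^2,\qquad P(\varepsilon)=1+2\varepsilon+\tfrac85\varepsilon^2+\tfrac35\varepsilon^3.
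$$
Now $\psi(0)=0$, and for $\varepsilon>0$,
$$
\psi'(\varepsilon)=\frac{5\varepsilon^2+2\varepsilon^3+12\varepsilon^4}{25\,P(\varepsilon)}>0.
$$
Because $y-\ln(1+y)$ is increasing for $y>0$, we conclude that $\beta>\omega$.

Thus $p_c-p_d$ has a strictly positive derivative at each of its zeros. By Step 1, it has exactly one zero, where it passes from negative to positive. ∎

### A.10 Proof of Proposition 5.2

From $\bar\pi$ onward both equilibria equal $1$, so let $x<a$. Put
$$
R(z)=\rho z+(1-\rho)p,\qquad \tilde R(z)=\rho'z+(1-\rho')p'.
$$
Then $R(z)-\tilde R(z)=(\rho'-\rho)(q^\dagger-z)$.

The function $z\mapsto z-B(x,R(z))$ is strictly increasing and vanishes at $q$. Hence $q-q'$ has the sign of $B(x,R(q'))-B(x,\tilde R(q'))$. Lemma 3.1 now gives the stated weak and strict inequalities.

If $q^\dagger\le0$, then $q\ge q'$ everywhere, so $p\ge p'>0$. The definition of $q^\dagger$ then gives $q^\dagger>0$, a contradiction. If $q^\dagger\ge1$, then $p\le p'<1$, and
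$$
1-q^\dagger=\frac{(1-\rho)(1-p)-(1-\rho')(1-p')}{\rho'-\rho}>0,
$$
which is again a contradiction. ∎
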